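\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\orth}{P_\Sigma^\perp}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\sign}{sign}

\title{Rigidity of deep projective priors on homogeneous models:\\ a sharp threshold for convolutional networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized projected gradient descent recovers images at the linear rate $\delta\beta$, where $\delta$ is a restricted isometry constant of the measurements and $\beta$ is the restricted Lipschitz constant of a learned projection. Stochastic orthogonal regularization aims to lower $\beta$ by making the network closer to an orthogonal projection. We determine how far this can go for homogeneous models, i.e.\ models stable under multiplication by every real scalar. We first show that a ReLU network with zero regularization loss is firmly nonexpansive on the training cube. We then prove that if a continuous projection has $\beta<\sqrt2$, the unit vectors of its model have the mod~2 homology of a sphere, which gives the model a dimension. Our main result is that this dimension is an integer multiple of the number of stride cells when the projection is convolutional and the periodic image is large enough compared with the receptive field. This holds for any width, depth and continuous activation. For grayscale images and stride one, only the zero map and the identity remain. The threshold is sharp: we construct stride-one ReLU projections onto arbitrarily sparse models with $\beta\le\sqrt2+\eps$. The relative distance to the orthogonal projection likewise has the sharp threshold $1$. A version with non-sharp constants holds for convolutional denoisers that are not projections.
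\end{abstract}

\section{Introduction}

Let $\hat x\in\R^n$ be an image observed through
\begin{equation}
y=\A\hat x+e,
\end{equation}
where $\A\in\R^{m\times n}$, $m<n$, and $e$ is noise. Recovery relies on the knowledge that $\hat x$ belongs to a low-dimensional model $\Sigma$. Given a projection $P$ onto $\Sigma$ and a step size $\gamma$, generalized projected gradient descent (GPGD) computes
\begin{equation}
x_{k+1}=P(x_k)-\gamma\A^T(\A P(x_k)-y).
\end{equation}
When $P$ is a neural network and $\Sigma$ is its set of fixed points, Joundi, Traonmilin and Newson \cite{JTN} call $P$ a \emph{deep projective prior}. Building on \cite{TAG}, they prove that
\begin{equation}\label{eq:rate}
\|x_k-\hat x\|\le(\delta\beta)^k\|x_0-\hat x\|+\frac{\gamma}{1-\delta\beta}\|\A^Te\|\qquad\text{if }\delta\beta<1.
\end{equation}
Here $\delta$ is a restricted isometry constant of $\A$ and $\beta$ is the restricted Lipschitz constant of $P$. They bound $\beta$ using the relative distance $L$ between $P$ and the orthogonal projection, and they propose a training penalty, stochastic orthogonal regularization (SOR), to reduce $L$.

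Two questions follow. The first, left open in \cite{JTN}, is whether SOR alone controls the distance to the orthogonal projection. The second concerns the goal itself: \emph{how small can $\beta$ and $L$ be for a network whose model is low-dimensional?} Lower bounds for a prescribed model, such as sparse vectors, do not answer it. The model is learned, and training could select one that is easier to project onto.

\subsection{Contributions}

We answer the first question for ReLU networks, and the second for convolutional networks with homogeneous models. Homogeneity is also the setting in which \cite{JTN} justifies SOR.

In Section~\ref{sec:sor}, we show that a ReLU network with zero SOR loss is firmly nonexpansive on the training cube. If it is also a projection preserving the cube, it acts there as the orthogonal projection onto a convex set. In Section~\ref{sec:sphere}, we consider any continuous projection onto a homogeneous model with $\beta<\sqrt2$ or $L<1$. We prove that the unit vectors of the model form a mod~2 homology sphere $S^{d-1}$, and that at least $d$ measurements are needed for recovery.

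Section~\ref{sec:conv} contains the main result. If such a projection is convolutional with stride $s$, and the image is large enough compared with its receptive field, then $d$ is an integer multiple of the number of $s\times s$ blocks. Unless the model is $\{0\}$, recovery thus requires one measurement per block. For grayscale images and $s=1$, the network is zero or the identity. We also treat denoisers that only approximate an orthogonal projection.

In Section~\ref{sec:sharp}, we show that both thresholds are exact. We construct stride-one ReLU projections onto arbitrarily sparse models with $\beta\le\sqrt2+\eps$ and $L\le1+\eps$, with a receptive field independent of the image size.

\subsection{Related work}

Linear convergence of projected gradient descent with exact or approximate projections is studied in \cite{Blu,GD}. The restricted Lipschitz constant, and the problem of minimizing it, come from \cite{TAG}. That paper treats sparse vectors, and its Lemma~3.5 gives $\beta>1$ for any proper homogeneous model that spans the space. Nonexpansive networks are usually obtained through constraints on weights or Jacobians \cite{Ryu,Pes}; see \cite{Gou} for a recent universality result. Theorem~\ref{th:sor} obtains this property from values of the network only, by observing that $2P-I$ is a piecewise isometry in the sense of \cite{Bre}.

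It is classical that continuity restricts projections. A closed subset of $\R^n$ with unique nearest points is convex (the Bunt--Motzkin theorem, see \cite{Deu}), and related obstructions hold for near-best approximation \cite{KKV} and for autoencoders \cite{KS}. These results do not involve a convolutional structure.

Integer invariants of local \emph{linear} operators are known for orthogonal convolutions \cite{Li} and in lattice physics \cite{Kit,GNVW}. Theorem~\ref{th:main} is a nonlinear, nonsmooth counterpart. Its proof borrows the rotation of two copies of a space from $K$-theory \cite{Ati}, and cutting and regluing from relative index theory \cite{GL}. The construction in Section~\ref{sec:sharp} adapts the edge-packing method for weighted vertex cover \cite{BE,KVY}.

\section{Rigidity of nearly orthogonal deep projective priors}\label{sec:theory}

This section states and discusses the rigidity results. Their proofs are in the appendix.

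\subsection{Definitions}

Norms are Euclidean. A \emph{projection} is a continuous map $P:\R^n\to\R^n$ with $P\circ P=P$. Its \emph{model} $\Sigma=P(\R^n)$ is its closed set of fixed points. A set $\Sigma$ is \emph{homogeneous} if $t\Sigma\subset\Sigma$ for all $t\in\R$. We write $\orth(z)$ for a nearest point to $z$ in $\Sigma$, and inequalities involving it are required for every choice. For a closed homogeneous set,
\begin{equation}\label{eq:cone}
\|\orth(z)\|=\max_{x\in\Sigma,\ \|x\|\le1}\langle z,x\rangle,\qquad\langle\orth(z),z-\orth(z)\rangle=0.
\end{equation}

\begin{definition}[Constants of \cite{TAG,JTN}]
The constants $\delta$, $\beta$ and $L$ are the smallest ones such that, for all $x,x'\in\Sigma$ and $z\in\R^n$,
\begin{gather*}
\|(I-\gamma\A^T\A)(x-x')\|\le\delta\|x-x'\|,\\
\|P(z)-x\|\le\beta\|z-x\|,\qquad\|P(z)-\orth(z)\|\le L\|z-\orth(z)\|.
\end{gather*}
\end{definition}

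\begin{definition}[SOR \cite{JTN}]
Let
\[
\psi_P(z)=\frac{|\langle P(z),z-P(z)\rangle|}{\|P(z)\|\,\|z-P(z)\|},
\]
with $\psi_P(z)=0$ if the denominator vanishes. The SOR loss is $\mathcal R(P)=\mathbb E\,\psi_P(z)$ for $z$ uniform on $[0,1]^n$. We set $\Psi_P=\sup_z\psi_P(z)$.
\end{definition}

For convolutional networks, we use periodic images with $sN\times sN$ pixels and $c$ channels, where $s$ is the total stride (downsampling factor) of the network. We group each $s\times s$ block into one \emph{site}. An image is then a map $z:(\Z/N\Z)^2\to\R^q$, with $q=cs^2$ and $n=qN^2$.

\begin{definition}[Convolutional map]
A map $P$ is convolutional of radius $r\ge1$ if there is a continuous \emph{local rule} $f$ such that, at every site $i$,
\[
P(z)(i)=f\big((z(i+k))_{k\in\{-r,\dots,r\}^2}\big).
\]
\end{definition}

This covers fully convolutional autoencoders and U-nets with periodic padding and no global operation.

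\subsection{Stochastic orthogonal regularization of ReLU networks}\label{sec:sor}

The function $\psi_P$ involves neither $\Sigma$ nor the derivatives of $P$. For ReLU networks it nevertheless controls the increments of $P$.

\begin{theorem}[Rigidity of SOR]\label{th:sor}
Let $P:\R^n\to\R^n$ be continuous and piecewise affine, with at most $\nu$ pieces on each segment.
\begin{enumerate}
\item If $\mathcal R(P)=0$, then $P$ is firmly nonexpansive on $K=[0,1]^n$. If $P$ is also a projection with $P(K)\subset K$, then $\Sigma\cap K$ is convex and $P$ agrees on $K$ with the orthogonal projection onto it. If $\Psi_P=0$, the same holds with $K=\R^n$.
\item If $\Psi_P<1$, then for all $z,z'\in\R^n$,
\begin{equation}\label{eq:almost}
\|P(z)-P(z')\|\le\|z-z'\|+2\nu\sqrt{\frac{\Psi_P}{1-\Psi_P}}\,\max(\|z\|,\|z'\|).
\end{equation}
\end{enumerate}
\end{theorem}

For a ReLU projection, $\Psi_P=0$ therefore gives $L=0$, without the second angular quantity used in \cite{JTN}. It also makes the model convex, and a convex homogeneous model is a linear subspace. To see how much of this rigidity survives far from exact orthogonality, we use one weak condition.

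\begin{definition}[Weak orthogonality]
A projection onto a homogeneous model is \emph{weakly orthogonal} with constant $\mu\in[0,1/\sqrt2)$ if
\begin{equation}\label{eq:weak}
\|\orth(z)\|-\mu\|z\|\le\|P(z)\|\le2\|z\|\qquad\text{for all }z\in\R^n.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:weak}
A projection onto a homogeneous model $\Sigma\ne\{0\}$ is weakly orthogonal in each of the following cases:
\begin{enumerate}
\item $\beta<\sqrt2$, with $\mu=\sqrt{1-\beta^{-2}}$;
\item $L<1$, with $\mu=L/\sqrt{1+L^2}$;
\item $P$ is as in Theorem~\ref{th:sor} and $\Psi_P\le1/(257\nu^2)$, with $\mu=5/8$.
\end{enumerate}
\end{lemma}

\subsection{Models of weakly orthogonal projections}\label{sec:sphere}

\begin{theorem}[Sphere theorem]\label{th:sphere}
Let $P$ be a weakly orthogonal projection onto a homogeneous model $\Sigma\subset\R^n$. There is an integer $d=d(\Sigma)\in\{0,\dots,n\}$ such that $\Sigma\cap S^{n-1}$ has the mod~2 homology of $S^{d-1}$, where $S^{-1}=\emptyset$. Moreover:
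\begin{enumerate}
\item every $\A\in\R^{m\times n}$ with $\ker\A\cap\Sigma=\{0\}$, in particular every $\A$ with $\delta<1$, has $m\ge d$;
\item if $d=0$ then $\Sigma=\{0\}$, and if $d=n$ then $\Sigma=\R^n$.
\end{enumerate}
\end{theorem}

We call $d(\Sigma)$ the \emph{homological dimension} of the model. Two examples show the limits of the statement.
\begin{itemize}
\item The model need not be linear. For $0<\lambda<1$, clipping $t$ to $[-\lambda\|u\|,\lambda\|u\|]$ projects onto $\{(t,u):|t|\le\lambda\|u\|\}$ with $\beta\le\sqrt{1+\lambda^2}$.
\item The inequalities $\beta<\sqrt2$ and $L<1$ must be strict. Soft thresholding of $z\in\R^2$ at level $\min(|z_1|,|z_2|)$ projects onto the two axes with $\beta=\sqrt2$ and $L=1$, and the axes meet the circle in four points.
\end{itemize}

\subsection{Quantization of the dimension for convolutional priors}\label{sec:conv}

\begin{theorem}[Main theorem]\label{th:main}
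Let $P$ be a convolutional projection of radius $r$ onto a homogeneous model $\Sigma$. Suppose that $P$ is weakly orthogonal with constant $\mu$, and that
\[
N\ge2\cdot10^4\,r/g^3,\qquad g:=1/\sqrt2-\mu.
\]
Then $d(\Sigma)=kN^2$ for an integer $k\in\{0,\dots,cs^2\}$. Consequently:
\begin{enumerate}
\item if $P\ne0$, every $\A$ that is injective on $\Sigma$ has at least $N^2=n/(cs^2)$ rows;
\item if $c=s=1$, then $P=0$ or $P=I$.
\end{enumerate}
\end{theorem}

Every value of $k$ occurs: keep $k$ coordinates at each site and set the others to zero.

For linear $P$, the conclusion is classical. The frequency response is an idempotent matrix that depends continuously on the frequency, so its rank is constant. This argument extends to $C^1$ projections, whose models are manifolds \cite[3.1.20]{Fed}, by differentiating at the constant image $P(0)$. A ReLU network need not be differentiable there, and Section~\ref{sec:sharp} shows that the conclusion can then fail. Our proof instead runs the same local rule on images of different sizes. We merge two periodic images by slowly rotating one into the other, and deduce that $d$ is additive in the width and in the height. The rotation is never more than $45^\circ$ away from a symmetry of $\Sigma\times\Sigma$, which explains the constant $1/\sqrt2$.

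\begin{corollary}\label{cor:gap}
Let $c=s=1$, and let $P\notin\{0,I\}$ be a convolutional projection of radius $r$ onto a homogeneous model. Then
\[
\beta\ge\sqrt2-56\,(r/N)^{1/3},\qquad L\ge1-80\,(r/N)^{1/3}.
\]
If $\A$ deletes a proportion $p$ of the pixels, then $\delta\beta\ge\sqrt{2p}-56\,(r/N)^{1/3}$ for every mask and every step size.
\end{corollary}

For these priors and any fixed $p>1/2$, no training method can make the guarantee \eqref{eq:rate} apply to inpainting of sufficiently large images.

Trained denoisers are not exact projections. The obstruction persists for them, with weaker constants.

\begin{theorem}[Denoisers]\label{th:den}
Let $\Sigma\neq\{0\}$ be a closed homogeneous set and let $0<\eps\le1/200$. Let $D$ be a convolutional map of radius $r$, with $N\ge2\cdot10^5\,r/\eps^2$, such that
\[
\|D(z)-\orth(z)\|\le\eps\|z\|\qquad\text{for all }z.
\]
Then the kernel of every $\A$ with fewer than $N^2$ rows contains a unit vector at distance at most $23\eps$ from $\Sigma$. If $c=s=1$, then $\|D(z)-z\|\le24\eps\|z\|$ for all $z$.
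\end{theorem}

\section{Convolutional ReLU projections at the threshold}\label{sec:sharp}

Let $c=s=1$, let $\rho\ge1$ be an integer and let $N>2\rho$. We write $i\sim j$ if the pixels $i\ne j$ are at periodic $\ell^\infty$ distance at most $\rho$. This graph has degree $\Delta=(2\rho+1)^2-1$. We consider the homogeneous model of separated point sources
\[
\Sigma_\rho=\{x:\ x_ix_j=0\text{ whenever }i\sim j\}.
\]
Its elements have at most $n/(\rho+1)^2$ nonzero pixels.

Fix $\eta>0$ and a number of rounds $T$. Choose a finite set $\mathcal V\subset\R^{\Delta T}$ of nonnegative unit vectors such that $\mathcal N(\xi):=\max_{u\in\mathcal V}\langle u,\xi\rangle$ is at least $\|\xi\|/(1+\eta)$ for all $\xi\ge0$. Given $z$, set $h^0=0$ and compute, for $t=0,\dots,T-1$,
\begin{equation}\label{eq:net}
v_i^t=|z_i|-h_i^t,\qquad b_{ij}^t=\frac{\min(v_i^t,v_j^t)}{\sqrt\Delta},\qquad h_i^{t+1}=\mathcal N\big((b_{ij}^\tau)_{j\sim i,\ \tau\le t}\big).
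\end{equation}
The argument of $\mathcal N$ is indexed by $(j-i,\tau)$ and padded with zeros. With $v=|z|-h^T$, the output is
\begin{equation}\label{eq:out}
P(z)_i=\sign(z_i)\Big(v_i-\max_{j\sim i}v_j\Big)_+.
\end{equation}
The rounds \eqref{eq:net} remove nearly equal energies from neighboring pixels, and \eqref{eq:out} removes the remaining conflicts.

\begin{theorem}[Sharpness]\label{th:sharp}
For every $\rho\ge1$ and $\eps>0$, there are $\eta$ and $T$, independent of $N$, such that \eqref{eq:out} is a projection onto $\Sigma_\rho$ with
\[
L\le1+\eps,\qquad\beta\le\sqrt2+\eps.
\]
It is realized by a stride-one convolutional ReLU network of radius $(T+1)\rho$.
\end{theorem}

\section{Discussions and limitations}

\begin{itemize}
\item The rigidity proofs use homogeneity, including the symmetry $\Sigma=-\Sigma$. We do not know what holds below the threshold for bounded or only positively homogeneous models.
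\item The required image sizes are very large and have not been optimized. The theorems describe a fully convolutional network used on images of growing size. They give no numerical conclusion about the $256\times256$ experiments of \cite{JTN}.
\item The constants $\beta$ and $L$ are worst-case quantities, and $\delta\beta<1$ is only a sufficient condition. Corollary~\ref{cor:gap} limits this guarantee. It does not say that GPGD fails on typical images.
\item The number $\nu$ can grow exponentially with the depth, and \eqref{eq:almost} uses the supremum $\Psi_P$. We do not claim that a small positive value of $\mathcal R(P)$ implies weak orthogonality.
\end{itemize}

\section{Conclusion}

For homogeneous models and large images, convolutional projective priors change behavior exactly at $\beta=\sqrt2$ and at $L=1$. Above these values, a network without downsampling can project onto arbitrarily sparse models. Below them, a nonzero model requires at least one measurement per stride cell. Downsampling is thus necessary for such a prior to be both nearly orthogonal and identifiable from fewer measurements than pixels. The optimal constants in Theorem~\ref{th:den}, and the effect of global layers such as attention, remain open.

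\appendix

\section{Proofs of Theorem \ref{th:sor} and Lemma \ref{lem:weak}}

\begin{proof}[Proof of Theorem \ref{th:sor}]
Let $U=2P-I$ and $Q(z)=\|U(z)\|^2-\|z\|^2=-4\langle P(z),z-P(z)\rangle$. If $P$ is affine on the segment $[a,b]$, the parallelogram identity gives
\begin{equation}\label{eq:par}
\|U(a)-U(b)\|^2-\|a-b\|^2=2Q(a)+2Q(b)-4Q\big(\tfrac{a+b}2\big).
\end{equation}

In part 1, $Q$ vanishes almost everywhere on $K$, hence everywhere on $K$ by continuity. Splitting a segment into its affine pieces and using \eqref{eq:par}, we see that $U$ is nonexpansive on $K$. This means that $P$ is firmly nonexpansive on $K$. In particular,
\[
\langle P(z)-x,z-P(z)\rangle\ge0\qquad(z\in K,\ x\in\Sigma\cap K).
\]
It follows that $\|z-x\|^2\ge\|z-P(z)\|^2+\|P(z)-x\|^2$, so $P(z)$ is the unique nearest point in $\Sigma\cap K$. If $z$ is a convex combination of points of $\Sigma\cap K$, averaging the displayed inequality gives $P(z)=z$. Thus $\Sigma\cap K$ is convex.

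For part 2, we have $\|z\|^2\ge2(1-\Psi_P)\|P(z)\|\|z-P(z)\|$. Hence $|Q(z)|\le2\kappa^2\|z\|^2$, where $\kappa^2=\Psi_P/(1-\Psi_P)$. On each affine piece $[a,b]$ of $[z,z']$, \eqref{eq:par} gives
\[
\|U(a)-U(b)\|\le\|a-b\|+4\kappa\max(\|z\|,\|z'\|).
\]
Summing over the pieces and using $P=(U+I)/2$ proves \eqref{eq:almost}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:weak}]
Since $P(0)=0$, we may take $z\neq0$. Each hypothesis is unchanged if $P$ is replaced by $P(t\,\cdot)/t$ with $t>0$, so we assume $\|z\|=1$. Then $\|P(z)\|$ is at most $\beta$, $1+L$ and $9/8$ in the three cases, which proves the upper bound.

Let $a=\|\orth(z)\|$ and $b=\sqrt{1-a^2}$. The lower bound is trivial unless $a>\mu$, in which case $b\le\sqrt{1-\mu^2}$. For $t\ge0$, the point $x_t=(1+t/a)\orth(z)$ belongs to $\Sigma$, has norm $a+t$, and satisfies $\|z-x_t\|=\sqrt{t^2+b^2}$. In case 1,
\[
\|P(z)\|\ge\sup_{t\ge0}\big(a+t-\beta\sqrt{t^2+b^2}\big)=a-b\sqrt{\beta^2-1}\ge a-\mu.
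\]
In case 2, $\|P(z)\|\ge a-Lb\ge a-\mu$. In case 3, the coefficient of the maximum in \eqref{eq:almost} is at most $1/8$. Taking $z'=x_2$ gives $\|P(z)\|\ge a+2-\sqrt5-3/8\ge a-5/8$.
\end{proof}

\section{Proof of Theorem \ref{th:sphere}}

We use singular homology with coefficients in $\Z/2\Z$. For a homogeneous set $\Sigma$, let $V(\Sigma)=H_*(\Sigma,\Sigma\setminus\{0\})$. Since $\Sigma$ is contractible, $V_j(\Sigma)=\widetilde H_{j-1}(\Sigma\cap S^{n-1})$. We need two standard facts.
\begin{itemize}
\item The K\"unneth formula \cite[Chapter~5]{Spa} gives a natural graded isomorphism $V(\Sigma\times\Sigma')\cong V(\Sigma)\otimes V(\Sigma')$. It applies because the punctured sets are relatively open.
\item By the homological Borsuk--Ulam theorem \cite{Wal}, if a nonempty symmetric set $X$ has a continuous odd map to $S^{m-1}$, then $\widetilde H_j(X)\ne0$ for some $j\le m-1$.
\end{itemize}
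We apply $P$ to a pair $x=(x^1,x^2)$ componentwise, and we set
\[
R_\theta x=(x^1\cos\theta-x^2\sin\theta,\ x^1\sin\theta+x^2\cos\theta).
\]
The set $\Sigma\times\Sigma$ is invariant under $R_{\pi/2}$, and $\langle R_\theta x,R_{\theta'}x\rangle=\cos(\theta-\theta')\|x\|^2$.

\begin{lemma}\label{lem:top}
Let $P$ be a projection onto a homogeneous model $\Sigma$. Suppose that $P(R_\theta x)\ne0$ for all $\theta\in\R$ and all nonzero $x\in\Sigma\times\Sigma$. Then $V(\Sigma)$ is one-dimensional, and its degree $d$ satisfies the conclusions of Theorem~\ref{th:sphere}.
\end{lemma}

\begin{proof}
The maps $x\mapsto P(R_\theta x)$, $0\le\theta\le\pi/2$, preserve $\Sigma\times\Sigma$ and its subset of nonzero points. They form a homotopy from the identity to $(x^1,x^2)\mapsto(-x^2,x^1)$. Let $\iota$ be the automorphism of $V(\Sigma)$ induced by $-I$. By the K\"unneth formula,
\[
\xi\otimes\zeta=\iota(\zeta)\otimes\xi\qquad\text{for all }\xi,\zeta\in V(\Sigma).
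\]
Comparing second factors shows that any two nonzero classes are proportional. Thus $\dim V(\Sigma)\le1$.

If $\Sigma=\{0\}$, then $V(\Sigma)$ is one-dimensional in degree $0$. Otherwise, let $X=\Sigma\cap S^{n-1}$. The Borsuk--Ulam theorem, applied to the inclusion of $X$ in $S^{n-1}$, shows that $V(\Sigma)$ is nonzero in a degree $d\in\{1,\dots,n\}$. Applied to $x\mapsto\A x/\|\A x\|$, it gives $d\le m$ whenever $\ker\A\cap\Sigma=\{0\}$. Finally, if some $z$ is not in $\Sigma$, a matrix with $n-1$ rows and kernel $\R z$ shows that $d\le n-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sphere}]
Let $x\in\Sigma\times\Sigma$ and $z=R_\theta x$, and suppose that $P(z)=0$. Let $\theta_0$ be a multiple of $\pi/2$ nearest to $\theta$, and let $u=R_{\theta_0}x\in\Sigma\times\Sigma$. By \eqref{eq:cone} and \eqref{eq:weak},
\[
\frac{\|x\|^2}{\sqrt2}\le\langle z,u\rangle\le\mu\big(\|z^1\|\|u^1\|+\|z^2\|\|u^2\|\big)\le\mu\|x\|^2.
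\]
Hence $x=0$, and Lemma~\ref{lem:top} applies.
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{app:main}

We call $(\Z/N\Z)^2$ the reference torus. The local rule defines a map, still denoted by $P$, on images on $\Z^2$, and hence on periodic images of any size. For all such images,
\begin{equation}\label{eq:local}
P(tP(z))=tP(z)\qquad(t\in\R).
\end{equation}
Indeed, at a given site this identity only involves a window of radius $2r$, which can be copied into the reference torus. On each torus of size $a\times M$, the map $P$ is therefore a projection onto a homogeneous model $\Sigma_{a,M}$. We write $\|z\|_B$ for the norm of the restriction of $z$ to a set of sites $B$.

\subsection*{Step 1: slow rotations are not erased}

When $\theta$ is a function of the site, $R_\theta$ acts site by site.

\begin{lemma}\label{lem:slow}
Let $\theta$ be a real function on a torus of size $a\times M$, Lipschitz with constant $10/N$ for the $\ell^\infty$ distance. If $x\in\Sigma_{a,M}\times\Sigma_{a,M}$ and $P(R_\theta x)=0$, then $x=0$.
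\end{lemma}

\begin{proof}
Lift all images to $\Z^2$ and put $z=R_\theta x$. Let $b=\lfloor800r/g^2\rfloor+1$, so that $10b/N\le g/2$ and $b+4r\le N$. Let $B$ be a square of side $b$, and let $F$ consist of the sites of $B$ within distance $2r$ of its complement. Then $|F|\le8rb$.

There is a multiple $\theta_B$ of $\pi/2$ with $|\theta-\theta_B|\le\pi/4+g/2$ on $B$. Both components of $u=R_{\theta_B}x$ are fixed by $P$, and
\begin{equation}\label{eq:low}
\langle z\mathbf 1_B,u\mathbf 1_B\rangle\ge(1/\sqrt2-g/2)\|x\|_B^2.
\end{equation}

For $l\in\{1,2\}$, copy $z^l\mathbf 1_B$ and $u^l\mathbf 1_B$ into the reference torus, obtaining $\tilde z$ and $\tilde u$. At a site whose window lies inside $B$ or outside $B$, we have $P(\tilde z)=0$ and $P(\tilde u)=\tilde u$. Every other window meets $B$ only in $F$, so the output at its center is unchanged if the input is first restricted to $F$. The upper bound in \eqref{eq:weak} thus gives
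\[
\|P(\tilde z)\|\le2\|z^l\|_F,\qquad\dist(\tilde u,\Sigma)\le\|P(\tilde u)-\tilde u\|\le3\|u^l\|_F.
\]
By \eqref{eq: cone} and the lower bound in \eqref{eq:weak},
\begin{align*}
\langle\tilde z,\tilde u\rangle&\le\|\orth(\tilde z)\|\,\|\tilde u\|+\|\tilde z\|\dist(\tilde u,\Sigma)\\
&\le\big(\mu\|z^l\|_B+2\|z^l\|_F\big)\|u^l\|_B+3\|z^l\|_B\|u^l\|_F.
\end{align*}
The pairs $x$, $z$ and $u$ have the same norm at each site. Summing over $l$ with the Cauchy--Schwarz inequality, we bound the left side of \eqref{eq:low} by $\mu\|x\|_B^2+5\|x\|_B\|x\|_F$. Hence $g\|x\|_B\le10\|x\|_F$.

We square this inequality and sum it over the $aM$ positions of $B$. This gives $g^2b^2\|x\|^2\le800rb\|x\|^2$. Since $b>800r/g^2$, we conclude that $x=0$.
\end{proof}

Taking $\theta$ constant and applying Lemma~\ref{lem:top}, we find that each $V(\Sigma_{a,M})$ is one-dimensional. Let $d(a,M)$ be its degree.

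\subsection*{Step 2: merging two periodic images}

Fix the height $M$ and regard an image as a sequence of columns. A \emph{gluing} $G$ is a finite set of column indices arranged in directed cycles, with a sign on each link. A \emph{word} of an image on $G$ is a sequence of consecutive columns, each multiplied by the product of the signs crossed since the first one.

Changing the sign of one column and of its two links changes words only by a global sign. Up to such changes, a cycle is determined by its length $a$ and the product $\sigma$ of its signs. We denote it by $C_a^\sigma$. The cycle $C_a^+$ is the ordinary torus.

Let $w=\lfloor N/5\rfloor$, so that $w\ge4r$ and $\pi/(2w)\le10/N$. Consider $G=C_a^\sigma\sqcup C_{a'}^{\sigma'}$ with $a,a'\ge N$. In each cycle, choose $5w$ consecutive columns. We call them \emph{lanes} 1 and 2 and number their positions $1,\dots,5w$. Place the signs $\sigma,\sigma'$ on the links leaving position $5w$, all other links being positive. Define a gluing $G'$ on the same columns by replacing these two links:
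\begin{itemize}
\item lane 2 now leads to the former successor of lane 1, with sign $\sigma$;
\item lane 1 now leads to the former successor of lane 2, with sign $-\sigma'$.
\end{itemize}
Then $G'=C_{a+a'}^{-\sigma\sigma'}$.

A \emph{profile} is a sequence of angles $\varphi_1,\dots,\varphi_{5w}$. Let $R_\varphi$ rotate the pair of columns at position $j$ by $\varphi_j$, and leave the columns outside the lanes unchanged. We use
\[
\theta_j=\frac\pi2\min\Big(1,\frac{(j-w)_+}{w}\Big),\qquad\theta'_j=\frac\pi2\min\Big(1,\frac{(j-3w)_+}{w}\Big).
\]
The profiles we need, with their source and target gluings, are
\begin{equation}\label{eq:profiles}
\theta:\ G\to G',\qquad-\theta':\ G'\to G,\qquad t(\theta-\theta'):\ G\to G\quad(0\le t\le1).
\end{equation}
All have increments at most $10/N$ in absolute value and vanish for $j\le w$. For $j\ge4w$ they equal $\pi/2$, $-\pi/2$ and $0$ respectively. Since $R_{\pi/2}(x^1,x^2)=(-x^2,x^1)$, the definition of $G'$ gives the following property in all three cases.
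\begin{itemize}
\item[$(*)$] The words of $R_\varphi x$ in the target that avoid the lane positions $w<j<4w$ correspond bijectively, up to sign, to the words of $x$ in the source that avoid these positions.
\end{itemize}

\subsection*{Step 3: merging preserves the homology}

A word of length $2r+1$ is \emph{admissible} if it occurs in $P(z)$ for some bi-infinite sequence of columns $z$. By \eqref{eq:local}, real multiples of admissible words are admissible, and the local rule maps an admissible word to its central column.

Let $\Sigma_G$ be the set of images on $G$ whose words of length $2r+1$ are all admissible. This set is homogeneous. It is the product of the sets associated with the cycles of $G$, and $\Sigma_{C_a^+}=\Sigma_{a,M}$. The definition does not require $P$ to be odd.

\begin{lemma}\label{lem:merge}
There is an injective degree-preserving linear map $V(\Sigma_G)\to V(\Sigma_{G'})$.
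\end{lemma}

\begin{proof}
Let $\varphi$ be one of the profiles \eqref{eq:profiles}, let $x$ belong to the source model, and let $z=R_\varphi x$. Define $\Gamma_\varphi(x)$ by replacing, in each lane, the columns of $z$ at positions $r<j\le5w-r$ by those of $P(z)$. This operation only uses columns inside the lane. It is continuous in $(\varphi,x)$.

\emph{The image $\Gamma_\varphi(x)$ belongs to the target model.} Let $J$ be the set of lane positions $w-r<j<4w+r$. By $(*)$, the words of $z$ of length $2r+1$ centered outside $J$ are admissible. Hence $\Gamma_\varphi(x)=z$ outside $J$. A word of $\Gamma_\varphi(x)$ centered at a position $2r<j\le5w-2r$ occurs in an output of $P$, so it is admissible. Any other word avoids $J$, because $w\ge4r$. It is therefore an admissible word of $z$.

\emph{If $\Gamma_\varphi(x)=0$, then $x=0$.} In this case $z$, and hence $x$, vanishes outside $J$. Pad each lane with $5w$ zero columns to form a torus of width $10w$, and extend $\varphi$ to this torus by reflection. The two lanes of $x$ become elements of $\Sigma_{10w,M}$, because each of their words of length $2r+1$ lies in the lane or is zero. The two lanes of $z$ are sent to zero by $P$. Lemma~\ref{lem:slow} gives $x=0$.

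\emph{We have $\Gamma_{-\theta'}\circ\Gamma_\theta=\Gamma_{\theta-\theta'}$ on $\Sigma_G$.} Let $u=\Gamma_\theta(x)$. Outside the lanes, both sides equal $x$. At positions $j\le3w-r$, both sides equal $u$, because $\theta'$ vanishes up to position $3w$ and the words of $u$ are admissible. At positions $j\ge2w+r$, we have $u=R_\theta x$, because $\theta=\pi/2$ from position $2w$ onward. Thus $R_{-\theta'}u=R_{\theta-\theta'}x$ at those positions, and the two sides agree for $j\ge2w+2r$. These ranges cover the lanes.

By the first two facts, all the maps $\Gamma_\varphi$ send punctured models to punctured models. The family $\Gamma_{t(\theta-\theta')}$ is then a homotopy of pairs from the identity to $\Gamma_{-\theta'}\circ\Gamma_\theta$. Hence $\Gamma_\theta$ induces an injection on $V$.
\end{proof}

\subsection*{Step 4: integrality}

Let $a,a',a''\ge N$. Merging $C_a^+$ with $C_{a'}^+$ gives $C^-_{a+a'}$, and merging the latter with $C_{a''}^+$ gives $C^+_{a+a'+a''}$. By Lemma~\ref{lem:merge} and the K\"unneth formula, $V(\Sigma_{a,M})\otimes V(\Sigma_{a',M})\otimes V(\Sigma_{a'',M})$ injects into $V(\Sigma_{a+a'+a'',M})$. Both spaces are one-dimensional, so
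\begin{equation}\label{eq:add}
d(a+a'+a'',M)=d(a,M)+d(a',M)+d(a'',M).
\end{equation}
Comparing the triples $(a+1,N,N)$ and $(a,N+1,N)$ shows that $d(\cdot,M)$ is affine for $a\ge N$. By \eqref{eq:add}, its constant term is zero. Thus $d(a,M)=a\,\kappa(M)$, where $\kappa(M)=d(N+1,M)-d(N,M)$.

Exchanging rows and columns gives $d(a,M)=M\kappa'(a)$ for $M\ge N$, with $\kappa'(a)\in\Z$. Therefore $\kappa(N)=kN$ with $k=\kappa'(N+1)-\kappa'(N)\in\Z$, and $d(\Sigma)=d(N,N)=kN^2$. The range of $k$ and the two consequences follow from Theorem~\ref{th:sphere}. \qed

\section{Proof of Corollary \ref{cor:gap}}

If $\beta<\sqrt2$ or $L<1$, let $\mu$ be the corresponding constant in Lemma~\ref{lem:weak}. Since $P\notin\{0,I\}$, the size condition of Theorem~\ref{th:main} must fail, so $g<28(r/N)^{1/3}$. The functions $\beta=(1-\mu^2)^{-1/2}$ and $L=\mu(1-\mu^2)^{-1/2}$ are convex in $\mu\in[0,1)$. Their tangents at $1/\sqrt2$ give $\beta\ge\sqrt2-2g$ and $L\ge1-2\sqrt2\,g$, which proves the first two bounds.

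Let $x\in\Sigma$ be a unit vector. All its translates belong to $\Sigma$, and their mean energy on the deleted pixels is $p$. The operator $I-\gamma\A^T\A$ is the identity on these pixels. Hence $\delta\ge\sqrt p$, and the last bound follows. \qed

\section{Proof of Theorem \ref{th:den}}

\paragraph{The index.} Let $X\subset\R^a\setminus\{0\}$ be open and invariant under nonzero scalars. Let $\omega$ generate the mod~2 cohomology ring of $\R P^{a-1}$. We define $\ind X$ as the least $k\ge0$ such that $\omega^k$ vanishes on the image of $X$ in $\R P^{a-1}$. This is the classical cohomological index \cite{FR}. It is subadditive under unions, it satisfies $\ind(\R^m\setminus\{0\})=m$, and $\ind X\le\ind Y$ if there is a continuous odd map $X\to Y$.

We also need that any such set containing the join of $X\cap S^{a-1}$ and $Y\cap S^{a'-1}$ has index at least $\ind X+\ind Y$. To see this, we may assume that $k=\ind X$ and $l=\ind Y$ are positive. Identify mod~2 chains in projective space with antipodally invariant chains on the sphere. Then $X$ and $Y$ carry cycles $\xi=S^{k-1}+\partial u$ and $\xi'=S^{l-1}+\partial u'$, with $u,u'$ invariant. Their join is
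\[
\xi*\xi'=S^{k+l-1}+\partial(u*\xi'+S^{k-1}*u'),
\]
so it pairs nontrivially with $\omega^{k+l-1}$.

\paragraph{A local distance to the model.} Replacing $D(z)$ by $(D(z)-D(-z))/2$ preserves the hypothesis. For the first conclusion, we may thus assume that the local rule is odd. It then acts on images on every gluing $G$ of Appendix~\ref{app:main}. On the reference torus, $\|D(z)\|\le2\|z\|$.

Let $b=\lceil256r/\eps^2\rceil$, so that $b\le w$ and $10b/N\le0.013$. From each site of $G$, read a square $B$ of side $b$, applying the signs of the links as for words. Let $z_B$ be its content, placed at a fixed position in the reference torus and padded with zeros. Define
\[
E(z)=\Big(b^{-2}\sum_B\dist(z_B,\Sigma)^2\Big)^{1/2},\qquad X_t(G)=\{z:E(z)<t\|z\|\}.
\]
The function $E$ is even, positively homogeneous and $1$-Lipschitz, and $E^2$ is additive over disjoint unions.

Let $F$ consist of the $16rb$ sites within distance $2r$ of both $B$ and its complement. The images $(Dz)_B$ and $D(z_B)$ agree except at sites whose window crosses the boundary of $B$. Those windows lie in $F$. Copying $F$ into the reference torus therefore gives $\|(Dz)_B-D(z_B)\|\le4\|z\|_F$. Summing over $B$ and using the hypothesis, we obtain
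\[
\Big(b^{-2}\sum_B\|(Dz)_B-\orth(z_B)\|^2\Big)^{1/2}\le\big(16\sqrt{r/b}+\eps\big)\|z\|\le2\eps\|z\|.
\]
It follows that
\begin{equation}\label{eq:E}
E(Dz)\le2\eps\|z\|,\qquad\|z-Dz\|\le E(z)+2\eps\|z\|.
\end{equation}
If $z\in X_{0.88}(G)$, then $\|Dz\|\ge0.11\|z\|$, and so $Dz\in X_{20\eps}(G)$. These two nested sets thus have the same index, which we denote by $d(G)$.

\paragraph{Additivity.} The set $X_t(G_1\sqcup G_2)$ is contained in $\{z^1\in X_t(G_1)\}\cup\{z^2\in X_t(G_2)\}$. It also contains the join of the unit vectors of $X_t(G_1)$ and $X_t(G_2)$. Hence $d(G_1\sqcup G_2)=d(G_1)+d(G_2)$.

Let $G,G'$ be as in Step~2 of Appendix~\ref{app:main}, and let $\varphi$ be $\theta$ or $-\theta'$. By $(*)$, the squares not contained in a lane make the same contribution to $E(x)^2$ and to $E(R_\varphi x)^2$. The other squares come in pairs, one in each lane. On such a pair, round $\varphi$ to a constant multiple $\varphi_B$ of $\pi/2$. Then
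\[
\|R_\varphi x-R_{\varphi_B}x\|_B\le\big(2\sin(\pi/8)+10b/N\big)\|x\|_B\le0.78\|x\|_B.
\]
Since $R_{\varphi_B}$ preserves $\Sigma\times\Sigma$, we get $E(R_\varphi x)\le E(x)+0.78\|x\|$. Thus the linear isometry $R_\varphi$ maps $X_{20\eps}$ of the source into $X_{0.88}$ of the target. Using both profiles, we conclude that $d(G)=d(G')$.

Equation \eqref{eq:add} follows for this index. As in Step~4, the index of the reference torus is $kN^2$ for an integer $k$.

\paragraph{Conclusion.} For nonzero $x\in\Sigma$, we have $E(x)\le E(Dx)+\|x-Dx\|\le3\eps\|x\|$. So $X_{20\eps}$ is nonempty and $k\ge1$. If $m<N^2$, then $\A$ cannot map $X_{20\eps}$ into $\R^m\setminus\{0\}$. Hence $\ker\A$ contains a unit vector $z\in X_{20\eps}$, and \eqref{eq:E} gives
\[
\dist(z,\Sigma)\le\|z-Dz\|+\eps\le23\eps.
\]
If $c=s=1$, every line is the kernel of such a matrix. Then $\dist(z,\Sigma)\le23\eps\|z\|$ for all $z$, and the hypothesis gives $\|D(z)-z\|\le24\eps\|z\|$ for the original map $D$. \qed

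\section{Proof of Theorem \ref{th:sharp}}

The function $\mathcal N$ is nondecreasing in each coordinate, subadditive, and bounded by the Euclidean norm. By induction on $t$,
\[
0\le h_i^t\le h_i^{t+1}\le h_i^t+\Big(\sum_{j\sim i}(b^t_{ij})^2\Big)^{1/2}\le h_i^t+v_i^t=|z_i|.
\]
Write $h=h^T$. Then \eqref{eq:out} is the soft thresholding of $z_i$ at the nonnegative level $h_i+\max_{j\sim i}v_j$. The local rule is thus continuous and piecewise linear, so it is a ReLU network \cite{Aro}. Its radius is at most $(T+1)\rho$.

A pixel of $P(z)$ is nonzero only at a strict local maximum of $v$, so $P(z)\in\Sigma_\rho$. If $z\in\Sigma_\rho$, all the $b_{ij}^t$ vanish and $P(z)=z$. Hence $P$ is a projection onto $\Sigma_\rho$.

Let $S$ be a set of pairwise nonadjacent pixels and let $C$ be its complement. A set used as a subscript denotes restriction to that set. Let $W=\sum_{\{i,j\}}\sum_{t<T}(b^t_{ij})^2$, the first sum being over edges. Every edge has at most one endpoint in $S$ and at least one in $C$. Therefore
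\[
\|h_S\|^2\le W\le(1+\eta)^2\|h_C\|^2\le(1+\eta)^2\|z_C\|^2.
\]
Let $u_i=\sign(z_i)v_i$. Since $h_i^2+v_i^2\le z_i^2$,
\[
\|u-z_S\|^2=\|h_S\|^2+\|v_C\|^2\le(1+\eta)^2\|z_C\|^2.
\]
Since $v\le v^t$ for every $t$,
\[
\|P(z)-u\|^2=\sum_i\min\Big(v_i,\max_{j\sim i}v_j\Big)^2\le2\sum_{\{i,j\}}\min(v_i,v_j)^2\le\frac{2\Delta}{T}\,W.
\]
Choose $\eta$ and $T$ so that $(1+\eta)(1+\sqrt{2\Delta/T})\le1+\eps$. We obtain
\begin{equation}\label{eq:key}
\|P(z)-z_S\|\le(1+\eps)\|z_C\|.
\end{equation}
Every nearest point to $z$ in $\Sigma_\rho$ has the form $z_S$, so $L\le1+\eps$. Finally, let $x\in\Sigma_\rho$ and apply \eqref{eq:key} to its support $S$. By the Cauchy--Schwarz inequality,
\[
\|P(z)-x\|\le(1+\eps)\|z_C\|+\|z_S-x\|\le\sqrt{(1+\eps)^2+1}\,\|z-x\|\le(\sqrt2+\eps)\|z-x\|.
\]
This proves $\beta\le\sqrt2+\eps$. \qed

\end{document}
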